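# Performance limits of symmetric line search in finite precision

Claude

*Autonomous unpublished manuscript*

A symmetric second-order line search is determined by its first test point. The paper studies its best performance when that point must belong to a grid. Suppose that the initial interval has $q$ cells and is to be shortened by the factor $q^{\theta}$, $0<\theta\leqslant 1$. For almost all integers $q$, every starting point on the grid needs at least $[C(\theta)-o(1)]\log q$ iterations, where $C$ is given by a variational formula involving the pressure of the Farey map. The main result is that, when $\theta<3/4$, this bound is attained for almost all $q$. The constant has its Golden-Section value for $\theta\leqslant 1/2$ and is strictly larger for $\theta>1/2$. The proof determines, for almost all $q$, the exponent of the distance from the fractions with denominator $q$ to a regular Cantor set with bounded partial quotients and dimension at most $1/3$. For almost every interval with real endpoints, with a dyadic first test point and exact arithmetic thereafter, the same formula holds for all $\theta>0$. For integer grids and $3/4\leqslant\theta\leqslant1$, attainability for almost all $q$ is left open.

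*Keywords*: continued fraction; Farey map; finite precision; Golden Section; lattice; line search.

## 1. Introduction

A symmetric line search obtains each new test point by reflecting the previous one in the current uncertainty interval. Pronzato *et al.* (2001) expressed the performance of such an algorithm through the continued fraction of its first test point. They showed that the Golden Section gives the best asymptotic rate, that badly approximable points give exponential convergence, and that almost every point gives sub-exponential convergence. They concluded that a direct implementation of the Golden-Section algorithm is spoiled by numerical inaccuracy, an instability already noticed by Overholt (1965).

This leaves open whether a better choice of starting point, among those that can be represented, repairs the algorithm. Suppose that the initial interval consists of $q$ cells of a grid. All reflections are then exact, and the only restriction is that the first point must be a fraction $p/q$. Let $N_q(\theta)$ be the least number of iterations, over all $p$, needed to divide the length of the interval by $q^\theta$. We prove that

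$$
\frac{N_q(\theta)}{\log q}\longrightarrow C(\theta)=\sup_{s>0}\frac{s\theta-1}{\Lambda(s)},\qquad 0<\theta<\tfrac34, \tag{1}
$$

for almost all $q$, that is, along a set of integers of density one. Here $\Lambda$ is a pressure function of the Farey map. The lower bound in (1) holds for all $\theta\leqslant1$.

The behaviour changes when half of the available digits have been used. For $\theta\leqslant1/2$ the Golden-Section rate can be kept. For $\theta>1/2$ and almost all $q$, no starting point keeps it, and the rounded Golden Section needs more than any constant multiple of $\log q$ iterations. Nevertheless, for $\theta<3/4$, another grid point is asymptotically within 5 per cent of the ideal number of iterations. We also find the exponent of the number of exceptionally favourable grids for $1/2<\theta\leqslant3/4$. For almost every interval with real endpoints we prove the analogue of (1), with dyadic starting points, for all $\theta>0$. We do not prove the upper bound in (1) for integer grids when $3/4\leqslant\theta\leqslant 1$.

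The closest earlier work mostly concerns $\theta=1$, where one minimizes the sum of the partial quotients of $p/q$. This minimum is $O(\log q)$ for almost all $q$ by Bourgain & Kontorovich (2014), and for all $q$ according to the preprints of Shkredov (2026) and Zhang (2026). These results do not give the constant. Chaudhary & Khandelwal (2026) study a spacing statistic which refines the sum of partial quotients. They count expansions with few quotients larger than one, and show that almost all denominators miss the golden-ratio optimum by a fixed amount; their upper and lower constants differ. Our lower bound is a count of the same kind, carried out with the pressure function of Kesseböhmer & Stratmann (2007). Chung *et al.* (2019) consider the related question of the longest Fibonacci-type recurrence ending at a given integer.

The main new step is the matching construction. It requires a fraction with prescribed denominator as close to a thin Cantor set as counting permits. Second moments are a classical tool for dilations modulo one (Alon & Peres, 1992), and Fourier methods count rationals near missing-digit sets of large dimension (Chow *et al.*, 2024). Here the dimension is small, and the direct Fourier estimate of the second moment loses a power of $q$. We avoid this loss by passing to three-dimensional lattices.

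Section 2 fixes the notation. Section 3 studies $C(\theta)$ and constructs Cantor sets of fast starting points. Section 4 contains the approximation theorem for these sets, and the results on line search are derived in Section 5.

## 2. Symmetric search on a grid

### 2.1 *Number of iterations*

We minimize a uniextremal function on $[A_1,B_1]$. At iteration $n$, its value at the point $E_n\in[A_n,B_n]$ is compared with its value at $A_n+B_n-E_n$. The part of the interval beyond the worse point is deleted, and the better point becomes $E_{n+1}$. The relative length $L_n=(B_n-A_n)/(B_1-A_1)$ depends only on $e=(E_1-A_1)/(B_1-A_1)$. By Pronzato *et al.* (2001, Section 4),

$$
L_{n+1}(e)=\prod_{i=0}^{n-1}\max\{T^i(e),1-T^i(e)\},\qquad T(e)=\frac{\min\{e,1-e\}}{\max\{e,1-e\}},
$$

where $T$ is the Farey map. As in that paper, an iteration with coincident test points halves the interval, and no progress is made afterwards.

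For $0<\eta<1$ and $0<\theta\leqslant1$ define

$$
N(e,\eta)=\inf\{n: L_{n+1}(e)\leqslant\eta\},\qquad N_q(\theta)=\min_{0<p<q}N(p/q,q^{-\theta}).
$$

Both the initial interval and the reflection rule are prescribed. In particular, one may not enlarge the interval to a Fibonacci number of cells.

We write $\varphi=(\sqrt5-1)/2$ and $\gamma=\log(1/\varphi)\simeq0.48121$. The distance from $x$ to the nearest integer is $\|x\|$. The notation $f\ll g$ means $f=O(g)$, and $f\asymp g$ means $f\ll g\ll f$.

### 2.2 *Inverse branches*

The inverse branches of $T$ are $g_0(y)=y/(1+y)$ and $g_1(y)=1/(1+y)$, with matrices

$$
M_0=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad M_1=\begin{pmatrix}0&1\\1&1\end{pmatrix}.
$$

For a word $w=w_1\dots w_n\in\{0,1\}^n$, put $g_w=g_{w_1}\circ\dots\circ g_{w_n}$, $M_w=M_{w_1}\cdots M_{w_n}$ and $I_w=g_w([0,1])$. The $I_w$ are the $2^n$ Stern–Brocot intervals of order $n$. Let $(b_w,d_w)$ be the bottom row of $M_w$, and let $\ell_w(y)=b_wy+d_w$. For $y\in[0,1]$, induction gives

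$$
L_{n+1}(g_w(y))=\frac1{\ell_w(y)},\qquad |g_w'(y)|=\frac1{\ell_w(y)^2},\qquad \ell_{ww'}(y)=\ell_w(g_{w'}(y))\,\ell_{w'}(y). \tag{2}
$$

Appending $0$ changes $(b,d)$ into $(b+d,d)$, and appending $1$ changes it into $(d,b+d)$. Therefore, on $[0,1]$,

$$
d_w\leqslant\ell_w\leqslant(n+1)d_w,\qquad\text{and}\quad \ell_w\leqslant 2d_w\ \text{ if $w$ is empty or ends in }1. \tag{3}
$$

Let $z(w)$ be the number of zeros in $w$, and let $\rho=(1+\sqrt2)\varphi^2\simeq0.92215$. Then

$$
\ell_w\leqslant\varphi^{-n-1}\rho^{z(w)}. \tag{4}
$$

Indeed, $b_w+d_w$ is an entry of $M_{w1}$, and $w1$ is a concatenation of blocks $0^{k-1}1$. Such a block acts by $y\mapsto1/(k+y)$. Its matrix is symmetric, with Euclidean operator norm $\exp[\operatorname{arsinh}(k/2)]$. This equals $\varphi^{-k}\rho^{k-1}$ for $k=1,2$, and is at most $\varphi^{-k}\rho^{k-1}$ for $k>2$ by concavity of $\operatorname{arsinh}$.

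For $w=1^j$ we have $g_w(\varphi)=\varphi$ and $\ell_w(\varphi)=\varphi^{-j}$. By (2) and (3),

$$
\ell_{1^j}\asymp\varphi^{-j},\quad\text{and both endpoints of $I_{1^j}$ are at distance $\asymp\varphi^{2j}$ from $\varphi$.} \tag{5}
$$

Thus $N(e,\eta)\leqslant\gamma^{-1}\log(1/\eta)+O(1)$ when $|e-\varphi|$ is at most a small constant times $\eta^2$. Conversely, (4) gives $N(e,\eta)\geqslant\gamma^{-1}\log(1/\eta)-1$ for all $e$. Taking the grid point nearest to $\varphi$, we obtain

$$
N_q(\theta)=\frac{\theta}{\gamma}\log q+O(1),\qquad \theta<\tfrac12. \tag{6}
$$

## 3. Relation with the Stern–Brocot pressure

### 3.1 *The function $C(\theta)$*

Kesseböhmer & Stratmann (2007, Theorem 1.1) proved that

$$
P(t)=\lim_{n\to\infty}\frac1n\log\sum_{w\in\{0,1\}^n}|I_w|^t
$$

is convex, non-increasing and differentiable on $\mathbb R$, real-analytic on $(-\infty,1)$, and zero on $[1,\infty)$. By (2) and (3),

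$$
\Lambda(s):=\lim_{n\to\infty}\frac1n\log\int_0^1L_{n+1}(e)^{-s}\,de=\lim_{n\to\infty}\frac1n\log\sum_{w\in\{0,1\}^n}d_w^{\,s-2}=P(1-s/2). \tag{7}
$$

Hence $\Lambda$ is convex, non-decreasing and differentiable, and it vanishes for $s\leqslant0$. In particular $\Lambda'(0)=0$. Since $\Lambda(2)=\log2$, analyticity implies $\Lambda(s)>0$ for all $s>0$.

Define $C(\theta)$ by the formula in (1) for every $\theta>0$, and put

$$
J(\theta,c)=\sup_{s\geqslant0}\,[s\theta-c\Lambda(s)],\qquad c>0 .
$$

**LEMMA 1** The function $C$ is finite and continuous on $(0,\infty)$. Moreover,

(i) $C(\theta)=\theta/\gamma$ for $\theta\leqslant1/2$, and $C(\theta)>\theta/\gamma$ for $\theta>1/2$;

(ii) $J(\theta,c)>1$ for $c<C(\theta)$, and $J(\theta,c)<1$ for $c>C(\theta)$.

*Proof.* Only $s>1/\theta$ matters in the definition of $C(\theta)$. There $\Lambda(s)/s\geqslant\theta\Lambda(1/\theta)>0$ by convexity, so $C$ is finite. It is a supremum of affine functions, hence convex and continuous.

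(i) From (4), (5) and (7),

$$
t\gamma\leqslant\Lambda(t+2)\leqslant t\gamma+\log(1+\rho^t),\qquad t\geqslant0. \tag{8}
$$

The upper bound gives

$$
C(\theta)\geqslant\frac{t\theta+2\theta-1}{t\gamma+\log(1+\rho^t)} \tag{9}
$$

whenever the numerator is positive. The right-hand side tends to $\theta/\gamma$ as $t\to\infty$, and exceeds $\theta/\gamma$ for large $t$ if $\theta>1/2$. If $\theta\leqslant1/2$ and $s>1/\theta$, the lower bound in (8) gives $s\theta-1\leqslant(s-2)\theta\leqslant\theta\Lambda(s)/\gamma$.

(ii) The first assertion follows from the definitions. Let $c>C(\theta)$. For $s\leqslant1/(2\theta)$ we have $s\theta-c\Lambda(s)\leqslant1/2$. For larger $s$,

$$
s\theta-c\Lambda(s)\leqslant1-[c-C(\theta)]\,\Lambda(1/(2\theta))<1. \qquad\square
$$

Table 1 gives some values of the bound (9).

**TABLE 1** *Lower bounds on $C(\theta)$, compared with the Golden-Section value*

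| $\theta$ | $\theta/\gamma$ | $t$ | lower bound on $C(\theta)$ |
|---|---|---|---|
| 0.6 | 1.2468… | 55 | 1.253 |
| 0.7 | 1.4546… | 43 | 1.471 |
| 0.75 | 1.5585… | 40 | 1.581 |
| 1 | 2.0780… | 25 | 2.139 |

For a bound in the other direction, consider the $\binom{n-j}{j}$ words of length $n$ made of $j$ blocks $01$ and $n-2j$ blocks $1$. Replacing two consecutive blocks $1$ by $01$ multiplies $d_w$ by $(2+x+y)/(2+x+y+xy)$ for some $x,y\in[0,1]$, hence by at least $4/5$. Taking $j\sim n/10$ gives $\Lambda(t+2)\geqslant0.3139+0.4588\,t$ for $t\geqslant0$. This also holds for $-2/3\leqslant t<0$, where (4) gives $\Lambda(t+2)\geqslant\log2+t\gamma$. Therefore $C(3/4)\leqslant1.635$. Since $C(\theta)/\theta$ is non-decreasing, $C(\theta)<1.05\,\theta/\gamma$ for all $\theta\leqslant3/4$.

### 3.2 *Cantor sets of fast starting points*

A compact set $X\subset[0,1]$ is *$\delta$-regular*, $0<\delta\leqslant1$, if it is the support of a probability measure $\mu$ such that

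$$
\mu([x-r,x+r])\asymp r^\delta,\qquad x\in X,\quad 0<r\leqslant1.
$$

Then $\mu(I)\ll|I|^\delta$ for every interval $I$. We call $X$ *badly approximable* if there is $\beta>0$ such that $b\|bx\|\geqslant\beta$ for all $x\in X$ and all integers $b\geqslant1$. This holds when $X$ consists of irrationals with uniformly bounded partial quotients.

For $0<\lambda<\gamma$ put

$$
\Lambda^*(\lambda)=\sup_{s\in\mathbb R}\,[s\lambda-\Lambda(s)],\qquad D(\lambda)=1-\frac{\Lambda^*(\lambda)}{2\lambda}.
$$

Up to a change of variable, $D$ is the dimension spectrum of Kesseböhmer & Stratmann (2007). The supremum may be restricted to $s\geqslant0$. By (8), together with $\Lambda\geqslant 0$ and $\Lambda(2)>0$, the function $s\lambda-\Lambda(s)$ is always smaller than $2\lambda$ and tends to $-\infty$ as $s\to\infty$. Hence $D$ is positive. It is continuous because $\Lambda^*$ is finite and convex. Note that

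$$
J(\theta,c)=2\theta\,[1-D(\theta/c)],\qquad c>\theta/\gamma. \tag{10}
$$

**LEMMA 2** Let $0<\lambda<\gamma$ and $0<\sigma<D(\lambda)$. There exist a badly approximable $\delta$-regular set $X$ with $\delta>\sigma$, and constants $a,a'>0$, with the following property. If $0<\eta<1$ and $\operatorname{dist}(e,X)\leqslant a\eta^2$, then $e\in(0,1)$ and

$$
N(e,\eta)\leqslant\lambda^{-1}\log(1/\eta)+a'.
$$

*Proof.* Let $Y_n=-n^{-1}\log L_{n+1}(e)$, with $e$ uniform on $[0,1]$. The limit (7) is finite and differentiable on $\mathbb R$. The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6) therefore gives

$$
\liminf_{n\to\infty} n^{-1}\log\Pr(Y_n\in U)\geqslant-\inf_U\Lambda^*
$$

for every open $U\subset(0,\gamma)$.

Take $U=(\lambda+\varepsilon,\lambda+2\varepsilon)$, where $\varepsilon>0$ is small and $\lambda+3\varepsilon<\gamma$. Let $\mathcal W$ be the set of words $w$ of length $n$ such that $I_w$ meets $\{Y_n\in U\}$. By (2) and (3), these words satisfy

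$$
(n+1)^{-1}\exp[n(\lambda+\varepsilon)]\leqslant\ell_w\leqslant(n+1)\exp[n(\lambda+2\varepsilon)].
$$

Their intervals cover $\{Y_n\in U\}$ and have length at most $(n+1)^2\exp[-2n(\lambda+\varepsilon)]$. We can thus fix $n$ so large that, with $h=n+2$,

$$
\log|\mathcal W|\geqslant h\,[2\lambda-\Lambda^*(\lambda+\varepsilon)],\qquad h\lambda\leqslant\log\ell_{w11}\leqslant h(\lambda+3\varepsilon)\quad(w\in\mathcal W). \tag{11}
$$

Since $I_{11}=[1/2,2/3]$, the contractions $g_{w11}$, $w\in\mathcal W$, map $[0,1]$ onto disjoint closed subintervals of $(0,1)$. Let $X$ be their attractor. The attractor of a finite conformal system of this kind is $\delta$-regular, where $\delta$ solves

$$
\lim_{j\to\infty}\frac1j\log\sum_v\max|g_v'|^\delta=0,
$$

the sum being over concatenations $v$ of $j$ blocks $w11$ (Mauldin & Urbański, 1996, Section 3). By (2) and (11),

$$
\delta\geqslant\frac{2\lambda-\Lambda^*(\lambda+\varepsilon)}{2(\lambda+3\varepsilon)},
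$$

which exceeds $\sigma$ if $\varepsilon$ is small enough. The address of a point of $X$ never contains more than $n$ consecutive zeros. Its continued fraction is therefore infinite, with partial quotients at most $n+1$, and $X$ is badly approximable.

Let $x\in X$. Among the initial concatenations of blocks in its address, let $v$ be the shortest with $d_v\geqslant1/\eta$. Removing the last block gives a word $v'$ with $\exp(\lambda|v'|)\leqslant d_{v'}<1/\eta$. Hence $|v|\leqslant\lambda^{-1}\log(1/\eta)+h$. Also, (2), (3) and (11) give $\ell_v\leqslant2\exp(h\gamma)/\eta$, so that $|g_v'|\gg\eta^2$.

Now $x\in g_v(X)$, and $X$ is at a positive distance from $0$ and $1$. For a suitable $a>0$, the interval $[x-a\eta^2,x+a\eta^2]$ thus lies in the interior of $I_v$. On $I_v$ we have $L_{|v|+1}\leqslant1/d_v\leqslant\eta$. $\square$

## 4. Relation with three-dimensional lattices

Throughout this section $X$ is $\delta$-regular with measure $\mu$, and $\nu=\mu\times\mu$. Implied constants may depend on $X$, $\mu$ and the fixed exponents. We wish to find $x\in X$ for which $\|qx\|$ is small. As $q$ varies, the correlation between $\|qx\|$ and $\|qx'\|$ is governed by the approximate integer relations between $x$, $x'$ and $1$, which we now count.

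### 4.1 *Short vectors*

For $R\geqslant1$ and $z=(x,x')$, define a linear map of determinant one by

$$
G_R(z)(k,k',m)=\bigl(k/R,\ k'/R,\ R^2(kx+k'x'+m)\bigr).
$$

Its inverse transpose is

$$
G_R^*(z)(p,p',b)=\bigl(R(p-bx),\ R(p'-bx'),\ b/R^2\bigr).
$$

Put $\Gamma=G_R(z)\mathbb Z^3$ and $\Gamma^*=G_R^*(z)\mathbb Z^3$. The cross product of two vectors of either lattice belongs to the other. Let $1/\alpha_1(R,z)$ and $1/\alpha_2(R,z)$ be the Euclidean lengths of the shortest non-zero vectors of $\Gamma$ and $\Gamma^*$, and let $\alpha=\max\{\alpha_1,\alpha_2\}$.

Non-divergence estimates for fractal measures go back to Kleinbock *et al.* (2004). The next lemma uses the integral inequalities of Eskin *et al.* (1998), which Khalil (2020) developed for self-similar measures. We give the proof because we need the full exponent $3\delta$ for measures that are only regular.

**LEMMA 3** If $0<t<3\delta$, then $\mathcal M(R)=\int\alpha(R,z)^t\,d\nu(z)$ is bounded for $R\geqslant1$.

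*Proof.* By Hölder's inequality we may assume that $t>2\delta$. Fix $R\geqslant1$ and $z\in X^2$. Choose $z'$ according to $\nu$, conditioned on the square $z+R^{-3}[-1,1]^2$, and write $z'=z+R^{-3}y$. The coordinates of $y$ are independent, and $\Pr(y_i\in I)\ll|I|^\delta$ for every interval $I$, uniformly in $R$ and $z$. For $H\geqslant1$,

$$
G_{RH}(z')=G_H(y)G_R(z),\qquad G^*_{RH}(z')=G^*_H(y)G^*_R(z).
$$

We first show that, for all $u\neq0$,

$$
\mathbb E\,|G_H(y)u|^{-t}\leqslant\varepsilon(H)|u|^{-t},\qquad \mathbb E\,|G^*_H(y)u|^{-t}\leqslant\varepsilon(H)|u|^{-t}, \tag{12}
$$

where $\varepsilon(H)$ does not depend on $u$, $R$ or $z$, and tends to zero as $H\to\infty$. Let $|u|=1$.

If $|u_1|,|u_2|\leqslant1/4$, then $|u_1y_1+u_2y_2+u_3|\geqslant1/4$, so $|G_H(y)u|\geqslant H^2/4$. Otherwise $|G_H(y)u|\geqslant1/(4H)$, and the third coordinate gives $\Pr(|G_H(y)u|\leqslant r)\ll(r/H^2)^\delta$. In that case

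$$
\mathbb E\,|G_H(y)u|^{-t}\ll\int_{1/(4H)}^\infty r^{-t-1}(r/H^2)^\delta\,dr\ll H^{t-3\delta}.
$$

Similarly, if $|u_3|\leqslant1/4$, then $\max\{|u_1|,|u_2|\}>1/2$, so $|G_H^*(y)u|\geqslant H/4$. Otherwise $|G_H^*(y)u|\geqslant1/(4H^2)$, and the first two coordinates give $\Pr(|G^*_H(y)u|\leqslant r)\ll(r/H)^{2\delta}$. In that case

$$
\mathbb E\,|G^*_H(y)u|^{-t}\ll\int_{1/(4H^2)}^\infty r^{-t-1}(r/H)^{2\delta}\,dr\ll H^{2(t-3\delta)}.
$$

This proves (12).

Let $\omega=\omega(H)$ bound the norms of $G_H(y)$ and its inverse for $y\in[-1,1]^2$, and let $u$ be a shortest non-zero vector of $\Gamma$. Suppose first that every vector of $\Gamma$ not parallel to $u$ is longer than $\omega^2|u|$. Then $G_H(y)u$ is a shortest vector of $G_H(y)\Gamma$ for all $y$, and (12) applies to it. In the opposite case, a cross product gives a non-zero vector of $\Gamma^*$ of length at most $\omega^2|u|^2$. Then $\alpha_1(RH,z')\leqslant\omega/|u|\leqslant\omega^2\alpha(R,z)^{1/2}$.

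The same argument applies with the two lattices exchanged. Hence

$$
\mathbb E\,\alpha(RH,z')^t\leqslant2\varepsilon(H)\,\alpha(R,z)^t+2\omega^{2t}\alpha(R,z)^{t/2}.
$$

All squares of a given size centred in $X^2$ have comparable $\nu$-measure. By Fubini's theorem, the integral of the left-hand side with respect to $d\nu(z)$ is therefore at least $c_0\mathcal M(RH)$, where $c_0>0$ depends only on $\mu$. Fix $H>1$ such that $2\varepsilon(H)\leqslant c_0/2$. The Cauchy–Schwarz inequality gives

$$
\mathcal M(RH)\leqslant\tfrac12\mathcal M(R)+O\bigl(\mathcal M(R)^{1/2}\bigr).
$$

Since $\mathcal M$ is bounded on $[1,H]$, it is bounded on $[1,\infty)$. $\square$

From now on in this section, assume also that $X$ is badly approximable with constant $\beta$. Fix $0<\sigma<\min\{\delta,1/3\}$, and put

$$
\Delta(K,Q)=\frac{K}{(KQ)^{\sigma}}+\frac{K^2}{Q}.
$$

**LEMMA 4** For $K,Q\geqslant1$, let $n_{K,Q}(x,x')$ be the number of non-zero $(k,k',m)\in\mathbb Z^3$ such that $|k|,|k'|\leqslant K$ and $|kx+k'x'+m|\leqslant1/Q$. Then

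$$
\int n_{K,Q}\,d\nu\ll\Delta(K,Q).
$$

*Proof.* Take $R=(KQ)^{1/3}$ and $r=K/R=R^2/Q$. Then $n_{K,Q}$ counts the non-zero points of $\Gamma$ in $[-r,r]^3$.

Let $\xi_1\leqslant\xi_2\leqslant\xi_3$ be the successive minima of $\Gamma$. The number of lattice points in the cube is $O(\prod_i(1+r/\xi_i))$ (see Betke *et al.*, 1993), and there is no non-zero one unless $\xi_1\leqslant\sqrt3\,r$. We have $\xi_1=1/\alpha_1$. Cross products give $\xi_1\xi_2\geqslant1/\alpha_2$, and determinants give $\xi_1\xi_2\xi_3\geqslant1$. Therefore

$$
n_{K,Q}\ll r\alpha_1+r^2\alpha_2+r^3 .
$$

Every non-zero vector of $\Gamma$ has length at least $1/R$, so $\alpha_1\leqslant R$. A non-zero vector of $\Gamma^*$ has length at least $R$ if $b=0$. If $b\neq0$, its squared length is at least $2|b|\,|p-bx|/R\geqslant2\beta/R$. Thus $\alpha_2\ll R^{1/2}$.

Lemma 3, with $t=3\sigma<1$, now gives $\int\alpha_1\,d\nu\ll R^{1-3\sigma}$ and $\int\alpha_2\,d\nu\ll R^{(1-3\sigma)/2}$. Hence

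$$
\int n_{K,Q}\,d\nu\ll rR^{1-3\sigma}+r^2R^{(1-3\sigma)/2}+r^3 .
$$

The first and third terms are the two terms of $\Delta$, and the second is their geometric mean. $\square$

### 4.2 *Fractions with a given denominator*

For an integer $Q\geqslant1$ and $K\geqslant2$, let $S(K,Q)$ be the number of integers $q\in(Q,2Q]$ such that $\|qx\|\leqslant1/K$ for some $x\in X$.

**THEOREM 1** Let $X$ be $\delta$-regular and badly approximable with constant $\beta$, and let $0<\sigma<\min\{\delta,1/3\}$. Then

$$
Q-S(K,Q)\ll Q\,\Delta(K,Q). \tag{13}
$$

If $K\leqslant\beta Q/5$, then also

$$
\frac{Q}{1+\Delta(K,Q)}\ll S(K,Q)\ll\frac QK\,(KQ)^\delta . \tag{14}
$$

*Proof.* Fix a smooth function $\psi_0$ of integral one, positive on $(-1,1)$ and zero elsewhere. Put

$$
\psi(t)=K\sum_{m\in\mathbb Z}\psi_0(K(t+m)),\qquad Z(q)=\int\psi(qx)\,d\mu(x). \tag{15}
$$

The Fourier coefficients of $\psi$ satisfy $\hat\psi(0)=1$ and $|\hat\psi(k)|\ll(1+|k|/K)^{-3}$. If $Z(q)>0$, then $\|qx\|\leqslant1/K$ for some $x\in X$.

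Let $\chi\geqslant0$ be a Schwartz function with $\chi\geqslant1$ on $[1,2]$ and with Fourier transform supported in $[-1,1]$. By Poisson summation,

$$
\Bigl|\sum_{q\in\mathbb Z}\chi(q/Q)\exp(2\pi iqt)\Bigr|\ll Q\,\#\{m\in\mathbb Z:|t+m|\leqslant1/Q\}.
$$

Apply this to the expansion

$$
[Z(q)-1]^2=\sum_{k,k'\neq0}\hat\psi(k)\hat\psi(k')\int\exp[2\pi iq(kx+k'x')]\,d\nu ,
$$

and group the terms according to the least $j\geqslant0$ with $|k|,|k'|\leqslant2^jK$. Since $\Delta(2^jK,Q)\leqslant4^j\Delta(K,Q)$, Lemma 4 gives

$$
\sum_{Q<q\leqslant2Q}[Z(q)-1]^2\ll Q\sum_{j\geqslant0}8^{-j}\int n_{2^jK,Q}\,d\nu\ll Q\,\Delta(K,Q). \tag{16}
$$

Each $q$ with $Z(q)=0$ contributes one to the left-hand side. This proves (13).

Now let $K\leqslant\beta Q/5$, and put $M=\lceil4K/\beta\rceil\leqslant Q$. For $x\in X$, Dirichlet's theorem gives a reduced fraction $p/b$ with $1\leqslant b\leqslant M$ and $|bx-p|\leqslant1/M$. Then $b\geqslant\beta M\geqslant4K$. For $0\leqslant j<b$ the point $jx$ is within $1/b$ of $jp/b$, and the latter points run through all multiples of $1/b$ modulo one. Any $M$ consecutive integers therefore include one with $\|qx\|\leqslant2/b\leqslant1/(2K)$, and for this integer $\psi(qx)\gg K$.

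Integrating over $x$, we obtain $\sum_{Q<q\leqslant2Q}Z(q)\gg Q$. By (16), the sum of the squares is $O(Q(1+\Delta))$. The Cauchy–Schwarz inequality gives the lower bound in (14).

For the upper bound, cover $X$ by $O((KQ)^\delta)$ intervals of radius $1/(KQ)$ centred in $X$. Every $q$ counted by $S(K,Q)$ satisfies $\|qx_0\|\leqslant3/K$ for some centre $x_0$. Two integers with this property for the same $x_0$ differ by at least $\beta K/6$. Each centre thus accounts for $O(Q/K)$ integers. $\square$

Taking $K=Q^\kappa$, with $\kappa$ on either side of $\delta/(1-\delta)$, gives the following.

**COROLLARY 1** If $X$ is badly approximable and $\delta$-regular with $\delta\leqslant1/3$, then, for almost all $q$,

$$
\min_{p\in\mathbb Z}\operatorname{dist}(p/q,X)=q^{-1/(1-\delta)+o(1)} .
$$

## 5. Asymptotic performance

### 5.1 *Lower bound*

**LEMMA 5** Let $s>0$. The number of integer pairs $(p,q)$ with $0\leqslant p\leqslant q$, $1\leqslant q\leqslant Q$ and $L_{n+1}(p/q)\leqslant\eta$ is at most

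$$
Q^2\eta^s\exp[n\Lambda(s)+o(n)],
$$

where the term $o(n)$ does not depend on $Q$ or $\eta$.

*Proof.* Write $p/q=g_w(y)$ with $w\in\{0,1\}^n$ and $y\in[0,1]$. Then

$$
\begin{pmatrix}p'\\q'\end{pmatrix}:=M_w^{-1}\begin{pmatrix}p\\q\end{pmatrix}=\frac{q}{\ell_w(y)}\begin{pmatrix}y\\1\end{pmatrix} \tag{17}
$$

is an integer vector with $0\leqslant p'\leqslant q'$ and $1\leqslant q'\leqslant Q/d_w$. Each word therefore accounts for at most $2(Q/d_w)^2$ pairs. By (2) and (3), only words with $(n+1)\eta d_w\geqslant1$ occur. The total is at most $2Q^2(n+1)^s\eta^s\sum_wd_w^{\,s-2}$, and we apply (7). $\square$

The favourable grids are collected in the set

$$
\mathcal G(Q;\theta,c)=\{q\in\mathbb Z:\ Q<q\leqslant2Q,\ N_q(\theta)\leqslant c\log q\}.
$$

Below, $\theta$ and $c$ are fixed and the integer $Q$ tends to infinity.

**THEOREM 2** For $0<\theta\leqslant1$ and $c>0$,

$$
|\mathcal G(Q;\theta,c)|\leqslant Q^{2-J(\theta,c)+o(1)}.
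$$

In particular, if $c<C(\theta)$, then $|\mathcal G(Q;\theta,c)|=O(Q^{1-\varepsilon})$ for some $\varepsilon>0$.

*Proof.* Apply Lemma 5 with $2Q$ in place of $Q$, $\eta=Q^{-\theta}$ and $n=\lfloor c\log2Q\rfloor$. This gives the exponent $2-s\theta+c\Lambda(s)+o(1)$ for every $s>0$. Take the infimum over $s$, and use Lemma 1(ii). $\square$

For example, take $\theta=1$. A reduced fraction $p/q$ with partial quotients $a_i$ satisfies $L_n(p/q)=1/q$ for $n=\sum a_i$ (Pronzato *et al.*, 2001, Corollary 1). By Table 1, for almost all $q$, every such fraction has $\sum a_i>2.139\log q$. Fibonacci denominators allow the constant $2.078\ldots$.

The same count shows that rounding the Golden Section is a poor choice beyond half precision.

**COROLLARY 2** Let $1/2<\theta\leqslant1$ and $c>0$, and let $p(q)$ be the integer nearest to $\varphi q$. There is $\varepsilon>0$ such that

$$
N(p(q)/q,q^{-\theta})>c\log q
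$$

for all but $O(Q^{1-\varepsilon})$ integers $q\in(Q,2Q]$.

*Proof.* Let $j$ be the largest integer such that $I_{1^j}$ contains $[\varphi-1/Q,\varphi+1/Q]$. By (5), $\ell_{1^j}\asymp Q^{1/2}$. Formula (17), with $w=1^j$, sends the pairs $(p(q),q)$ injectively to pairs $(p',q')$ with $q'\ll Q^{1/2}$.

Put $n=\lfloor c\log2Q\rfloor$. If the stated inequality fails for $q$, then

$$
L_{n+1}(p'/q')=\ell_{1^j}(p'/q')\,L_{j+n+1}(p(q)/q)\ll Q^{1/2-\theta}.
$$

By Lemma 5, this happens for at most $Q^{1-s(\theta-1/2)+c\Lambda(s)+o(1)}$ values of $q$. Since $\Lambda(0)=\Lambda'(0)=0$, the exponent is smaller than one for small $s>0$. $\square$

### 5.2 *Optimal starting points*

We now come to the main result, which shows that Theorem 2 is sharp.

**THEOREM 3**

(i) If $0<\theta<3/4$ and $c>C(\theta)$, then $|\mathcal G(Q;\theta,c)|=Q-O(Q^{1-\varepsilon})$ for some $\varepsilon>0$.

(ii) If $1/2<\theta<1$ and $c>\theta/\gamma$, then

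$$
|\mathcal G(Q;\theta,c)|\geqslant Q^{\min\{1,\;2-J(\theta,c),\;4-4\theta\}-o(1)}.
$$

*Proof.* Assume first that $1/2<\theta<1$ and $c>\theta/\gamma$. Let

$$
0<\sigma<\min\{D(\theta/c),1/3\}.
$$

By continuity of $D$, there is $\lambda\in(\theta/c,\gamma)$ with $D(\lambda)>\sigma$. Take $X$, $a$ and $a'$ from Lemma 2, and put $K=2a^{-1}Q^{2\theta-1}$. For large $Q$ we have $2\leqslant K\leqslant\beta Q/5$.

If $q$ is counted by $S(K,Q)$, then some $p/q$ is within $1/(Kq)\leqslant aq^{-2\theta}$ of $X$. For large $Q$, Lemma 2 then gives

$$
N_q(\theta)\leqslant(\theta/\lambda)\log q+a'\leqslant c\log q .
$$

Hence $|\mathcal G(Q;\theta,c)|\geqslant S(K,Q)$. Moreover,

$$
\Delta(K,Q)\ll Q^{2\theta(1-\sigma)-1}+Q^{4\theta-3}. \tag{18}
$$

By (10), as $\sigma$ approaches its upper limit, the first exponent in (18) tends to

$$
\max\{J(\theta,c)-1,\ (4\theta-3)/3\}.
$$

Since $(4\theta-3)/3\leqslant\max\{0,4\theta-3\}$, part (ii) follows from (14).

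Suppose that $1/2<\theta<3/4$ and $c>C(\theta)$. By Lemma 1, $c>\theta/\gamma$ and $J(\theta,c)<1$. Both exponents in (18) are then negative for a suitable $\sigma$, and (i) follows from (13).

For $\theta<1/2$, part (i) follows from (6). For $\theta=1/2$, choose $\theta'\in(1/2,3/4)$ with $C(\theta')<c$, and use $N_q(1/2)\leqslant N_q(\theta')$. $\square$

**COROLLARY 3**

(i) For each $\theta\in(0,3/4)$, we have $N_q(\theta)/\log q\to C(\theta)$ along a set of integers of density one, and along a set of primes of relative density one.

(ii) For $1/2<\theta\leqslant3/4$ and $c>\theta/\gamma$,

$$
|\mathcal G(Q;\theta,c)|=Q^{\min\{1,\;2-J(\theta,c)\}+o(1)}.
$$

*Proof.* Fix $\tau>0$. By Theorems 2 and 3(i), the inequality $|N_q(\theta)/\log q-C(\theta)|\leqslant\tau$ has $O(Q^{1-\varepsilon})$ exceptions in $(Q,2Q]$. This is negligible even among the primes. Letting $\tau$ decrease to zero sufficiently slowly with $Q$ proves (i). Part (ii) follows from Theorems 2 and 3(ii), since $4-4\theta\geqslant1$ and $|\mathcal G|\leqslant Q$. $\square$

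The restriction $\theta<3/4$ comes from the term $K^2/Q$ in $\Delta$. Up to a constant, this is the volume of the region in Lemma 4, so it cannot be removed from that lemma. To go further by this method one would need cancellation in the expansion leading to (16). As $\theta$ approaches one, the required dimension $1-1/(2\theta)$ approaches $1/2$, the threshold proposed by Hensley (1996) for Zaremba's problem.

### 5.3 *Intervals with real endpoints*

The restriction on $\theta$ disappears when the endpoints are in general position with respect to the grid. Suppose that the first test point must be a multiple of $2^{-m}$, and that the reflections are exact. For an interval $[A,B]$, put

$$
N^{(m)}(\theta)=\inf\Bigl\{N\Bigl(\frac{E-A}{B-A},\,2^{-m\theta}\Bigr):\ E\in2^{-m}\mathbb Z,\ A<E<B\Bigr\}.
$$

Values $\theta>1$ now make sense as well. The lattice estimate is replaced by an energy argument of the type used by Kaufman (1968) for projections.

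**THEOREM 4** For Lebesgue-almost every pair $A<B$,

$$
\lim_{m\to\infty}\frac{N^{(m)}(\theta)}{m\log2}=C(\theta)\qquad\text{for all }\theta>0 .
$$

*Proof.* Since $N^{(m)}$ is monotone in $\theta$ and $C$ is continuous, it is enough to treat a fixed $\theta\neq1/2$. For $\theta<1/2$ the proof of (6) applies, so let $\theta>1/2$. Write $q=2^m$ and $V=B-A$. We may take $(A,V)$ uniform on $[A_0,A_0+1]\times[1/V_0,V_0]$, where $A_0$ and $V_0\geqslant2$ are integers.

Let $0<c<C(\theta)$, and let $F$ be the set of $e\in[0,1]$ with $N(e,q^{-\theta})\leqslant c\log q$. By Markov's inequality and (7), its measure is at most $q^{-s\theta+c\Lambda(s)+o(1)}$ for each $s>0$. By Lemma 1(ii), $|F|\ll q^{-1-\varepsilon}$ for some $\varepsilon>0$. Given $V$, the expected number of integers $p$ with $(p/q-A)/V\in F$ is $qV|F|\ll q^{-\varepsilon}$. By the Borel–Cantelli lemma, almost surely $N^{(m)}(\theta)>c\log q$ for all large $m$.

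Now let $c>C(\theta)$. By Lemma 1 and (10), we can choose $\sigma$ with

$$
1-\frac1{2\theta}<\sigma<D(\theta/c),
$$

and then $\lambda\in(\theta/c,\gamma)$ with $D(\lambda)>\sigma$. Take $X$, $\mu$ and $a$ from Lemma 2. Define $\psi$ by (15) with $K=V_0\,a^{-1}q^{2\theta-1}$, and put

$$
Z=\int\psi(q(A+Vx))\,d\mu(x).
$$

If $Z>0$, then some $(p/q-A)/V$ is within $aq^{-2\theta}$ of $X$. For large $m$ this implies $N^{(m)}(\theta)\leqslant c\log q$.

Since $\sigma<\delta\leqslant1$, we have $\iint|x-x'|^{-\sigma}d\mu\,d\mu<\infty$ and $|\mathbb E\exp(2\pi itV)|\ll|t|^{-\sigma}$. Parseval's identity in the variable $A$ gives

$$
\begin{aligned}
\Pr(Z=0)\leqslant\mathbb E(Z-1)^2&=\sum_{k\neq0}|\hat\psi(k)|^2\iint\mathbb E\exp[2\pi ikqV(x-x')]\,d\mu(x)\,d\mu(x')\\
&\ll\sum_{k\neq0}|\hat\psi(k)|^2(|k|q)^{-\sigma}\ll K(Kq)^{-\sigma}\ll q^{2\theta(1-\sigma)-1}.
\end{aligned}
$$

The last exponent is negative, so these probabilities are summable in $m$. A second application of the Borel–Cantelli lemma, with $c$ tending to $C(\theta)$ along a sequence, completes the proof. $\square$

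## REFERENCES

ALON, N. & PERES, Y. 1992 Uniform dilations. *Geom. Funct. Anal.*, **2**, 1–28.

BETKE, U., HENK, M., & WILLS, J. M. 1993 Successive-minima-type inequalities. *Discrete Comput. Geom.*, **9**, 165–175.

BOURGAIN, J. & KONTOROVICH, A. 2014 On Zaremba's conjecture. *Ann. Math.*, **180**, 137–196.

CHAUDHARY, P. & KHANDELWAL, K. 2026 The golden ratio and the spacings of multiples modulo $p$. arXiv:2611.40197.

CHOW, S., VARJÚ, P. P., & YU, H. 2024 Counting rationals and diophantine approximation in missing-digit Cantor sets. arXiv:2402.18395.

CHUNG, F., GRAHAM, R., & SPIRO, S. 2019 Slow Fibonacci walks. arXiv:1903.08274.

DEMBO, A. & ZEITOUNI, O. 1998 *Large Deviations Techniques and Applications*, 2nd edn. New York: Springer.

ESKIN, A., MARGULIS, G., & MOZES, S. 1998 Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture. *Ann. Math.*, **147**, 93–141.

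HENSLEY, D. 1996 A polynomial time algorithm for the Hausdorff dimension of continued fraction Cantor sets. *J. Number Theory*, **58**, 9–45.

KAUFMAN, R. 1968 On Hausdorff dimension of projections. *Mathematika*, **15**, 153–155.

KESSEBÖHMER, M. & STRATMANN, B. O. 2007 A multifractal analysis for Stern–Brocot intervals, continued fractions and Diophantine growth rates. *J. Reine Angew. Math.*, **605**, 133–163.

KHALIL, O. 2020 Singular vectors on fractals and projections of self-similar measures. *Geom. Funct. Anal.*, **30**, 482–535.

KLEINBOCK, D., LINDENSTRAUSS, E., & WEISS, B. 2004 On fractal measures and Diophantine approximation. *Selecta Math.*, **10**, 479–523.

MAULDIN, R. D. & URBAŃSKI, M. 1996 Dimensions and measures in infinite iterated function systems. *Proc. London Math. Soc.*, **73**, 105–154.

OVERHOLT, K. J. 1965 An instability in the Fibonacci and golden section search methods. *BIT*, **5**, 284.

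PRONZATO, L., WYNN, H. P., & ZHIGLJAVSKY, A. A. 2001 Analysis of performance of symmetric second-order line search algorithms through continued fractions. *IMA J. Math. Control Inform.*, **18**, 281–296.

SHKREDOV, I. D. 2026 On some results of Korobov and Larcher and Zaremba's conjecture. arXiv:2603.14116.

ZHANG, X. 2026 Expansion in $\mathrm{SL}_2(\mathbb Z/q\mathbb Z)$ and Zaremba's conjecture. arXiv:2605.02518.
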